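\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Cc}{C_c^{\infty}}

\title{\LARGE\bf A Direct Proof of Exactness for the Feedback Particle Filter with Smooth Signal Dynamics on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Taghvaei and Mehta showed that the feedback particle filter (FPF) on a matrix Lie group is exact: the conditional distribution of its mean-field particle is the posterior. The usual argument checks that both distributions satisfy the Kushner--Stratonovich equation. To be complete, it needs a derivation of that equation for the posterior and a uniqueness theorem for its measure-valued solutions. This paper gives a short proof that imports neither. It is assumed that the signal has smooth vector fields and does not explode, that the observation function is Borel and locally bounded, and that the filter is well defined. No compactness, growth or ellipticity condition is imposed. After weighting by a scalar likelihood ratio, the joint law of the particle and an observation statistic solves a linear deterministic equation. An explicit test function shows that this law dominates the corresponding law for the signal, and a count of total mass gives equality.
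\end{abstract}

\section{Introduction}

The state of a rotating or moving rigid body belongs to a matrix Lie group such as $SO(3)$ or $SE(3)$. The feedback particle filter (FPF) estimates such a state by steering particles along the group with a gain applied to an observation error. Its justification is the exactness theorem of Zhang, Taghvaei and Mehta \cite[Theorem~1]{ZTM}, whose proof is the subject of this paper.

\subsection{Problem Statement}

Let $G$ be a matrix Lie group with Lie algebra $\mathcal{G}$. On the interval $[0,T]$, the signal $X_t\in G$ and the observation $Z_t\in\R^m$ obey
\begin{subequations}
\begin{align}
\ud X_t &= X_t\,V_0(X_t)\ud t+\sum_{\alpha=1}^r X_t\,V_\alpha(X_t)\circ\ud B_t^\alpha, \label{eq:signal}\\
\ud Z_t &= h(X_t)\ud t+\ud W_t,\qquad Z_0=0.
\end{align}
\end{subequations}
Here $V_0,\dots,V_r:G\to\mathcal{G}$ and $h:G\to\R^m$ are given, $B$ and $W$ are standard Wiener processes, and $X_0$, $B$, $W$ are independent. Write $\cZ_t$ for the completion of $\sigma(Z_s:s\le t)$. The posterior is
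\[
\pi_t^*(f):=\E[f(X_t)\mid\cZ_t].
\]
The task is to prove that the conditional distribution $\pi_t$ of an FPF particle equals $\pi_t^*$.

\subsection{Literature Review}

The FPF was introduced in Euclidean space \cite{YMM,YLMM} and extended to matrix Lie groups in \cite{ZTM}. In these papers, and in the later accounts \cite{TWMR,SKP,PRS}, the Poisson equation for the gain turns the evolution equation of $\pi_t$ into the Kushner--Stratonovich (K-S) equation. The K-S equation for $\pi_t^*$ is quoted from filtering theory. To conclude that $\pi_t=\pi_t^*$, one also needs uniqueness. This step is implicit in \cite{ZTM}. In \cite{PRS} it is quoted for Sobolev densities, under boundedness assumptions on the coefficients and their derivatives.

The shorter uniqueness proofs use global bounds. The semigroup argument of Szpirglas \cite{Szp} treats bounded $h$. Bensoussan \cite{Ben} passes to the Zakai equation, tests it against exponentials of the observations, and solves a backward equation whose coefficients have bounded derivatives; see also \cite[Ch.~4]{BC} and \cite{CC}. Recent variants use backward stochastic partial differential equations, with bounded \cite{CP} or linearly growing \cite{XXY} coefficients. General signals and unbounded $h$ are treated by Kurtz and Ocone \cite{KO} and by Bhatt, Kallianpur and Karandikar \cite{BKK}, through the theory of martingale problems and their forward equations.

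The proof below is closest to \cite{KO}, from which come the ideas of reweighting the observations and of studying a forward equation for the state and the observation together. The exponential test variables are those of \cite{Ben}, and the recording of a path modulo $2\pi$ appears in \cite{Kur}. Deducing uniqueness from minimality and conservation of mass goes back to Feller \cite{Fel}. Cutting off and smoothing the coefficients of a dual problem is a familiar part of Holmgren's method; see, e.g., \cite{MRS}.

\subsection{Overview of the Paper}

Exactness is proved for a smooth non-explosive signal, a locally bounded Borel $h$, and a well-defined filter (Assumptions \ref{as:model} and \ref{as:filter}). The one-line cancellation \eqref{eq:cancel} is the one in \cite{ZTM}. It is rederived here and is not new. The simplification concerns the two substantial results needed to get from that cancellation to the theorem.

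\smallskip
\noindent{$\bullet$ \bf No filtering equation for the posterior.} The posterior enters only through the definition of conditional expectation. The proof does not use Girsanov's theorem, the Kallianpur--Striebel formula, the innovations theorem or martingale representation.

\smallskip
\noindent{$\bullet$ \bf A test function in place of a uniqueness theorem.} Only an inequality between two measures is needed, so a subsolution of the backward equation is enough. Formula \eqref{eq:U} gives one that is smooth and compactly supported. The error caused by the cut-off has a favorable sign and is dropped. No moment bound, Lyapunov function or martingale problem is required.

\subsection{Organization of the Paper}

Sec.~\ref{sec:prelim} fixes notation and records the textbook facts that are used. Sec.~\ref{sec:main} describes the filter and states the results. The three appendices contain the whole proof.

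\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Vector Fields and Function Spaces}

A map $V:G\to\mathcal{G}$ is identified with the vector field
\[
V\cdot f(x):=\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}f\big(x\exp(\tau V(x))\big).
\]
The generator of the signal is $\cL^*f:=V_0\cdot f+\frac12\sum_\alpha V_\alpha\cdot(V_\alpha\cdot f)$. Gradients refer to a left-invariant metric, and $H^1(G;\pi)$ consists of the functions that are square integrable under $\pi$ together with their gradient. The circle is $S^1:=\R/2\pi\mathbb{Z}$.

On a product of two manifolds, every function in $\Cc$ is a $C^2$ limit of finite sums of products of $\Cc$ functions of the two factors, with supports in a fixed compact set (\cite[Ch.~39]{Tre} and a partition of unity).

\subsection{Diffusions with Compactly Supported Coefficients}

Let $A_0,\dots,A_q$ be smooth vector fields on a manifold $M$, and let $w$ be a Wiener process in $\R^q$. Consider
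\begin{equation}
\ud\xi_s=A_0(\xi_s)\ud s+\sum_{n=1}^qA_n(\xi_s)\circ\ud w^n_s. \label{eq:sde}
\end{equation}
Two classical facts are needed \cite[Ch.~V]{IW}.
\begin{enumerate}
\item The solution is pathwise unique and is a function of $\xi_0$ and $w$. Changing the fields outside an open set does not change the solution before it leaves that set.
\item If the fields have compact support, the solution exists for all time. For $k\in\Cc(M)$, the function $P_sk(p):=\E[k(\xi_s)\mid\xi_0=p]$ is then smooth in $(s,p)$, and
\begin{equation}
\partial_sP_sk=\Big(A_0+\frac12\sum_{n=1}^qA_n^2\Big)P_sk. \label{eq:backward}
\end{equation}
\end{enumerate}

\section{Exactness of the Feedback Particle Filter}
\label{sec:main}

\subsection{Particle Dynamics and Assumptions}

A particle $\bar X_t$ has its own noise $\bar B$. It is steered by $\cZ_t$-adapted vector fields $\uu$ (the control) and $\K_1,\dots,\K_m$ (the gain). In It\^o form, the dynamics of \cite{ZTM} are
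\begin{equation}
\ud f(\bar X_t)=\cL f(\bar X_t)\ud t+\sum_\alpha V_\alpha\cdot f(\bar X_t)\ud\bar B^\alpha_t+\sum_j\K_j\cdot f(\bar X_t)\ud Z^j_t \label{eq:particle}
\end{equation}
for $f\in\Cc(G)$, where $\cL f:=\cL^*f+\uu\cdot f+\frac12\sum_j\K_j\cdot(\K_j\cdot f)$. The forward equation for the conditional distribution $\pi_t$ of the particle is
\begin{equation}
\pi_t(f)=\pi_0(f)+\int_0^t\pi_s(\cL f)\ud s+\sum_j\int_0^t\pi_s(\K_j\cdot f)\ud Z_s^j,\qquad f\in\Cc(G). \label{eq:forward}
\end{equation}
As in \cite[Theorem~1]{ZTM}, this equation is a hypothesis of the theorem. Remark~\ref{rem:particle} recalls how it arises.

Put $\hat h:=\pi_t(h)$. The gain is $\K_j=\operatorname{grad}\phi_j$, where $\phi_j$ solves the weak Poisson equation
\begin{equation}
\pi_t(\K_j\cdot\psi)=\pi_t\big((h_j-\hat h_j)\psi\big),\qquad\psi\in H^1(G;\pi_t). \label{eq:poisson}
\end{equation}
The control is
\begin{equation}
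\uu=-\frac12\sum_j(h_j+\hat h_j)\,\K_j. \label{eq:control}
\end{equation}
The regularity of these objects is left unstated in \cite{ZTM}. It is made explicit as follows.

\begin{assumption}\label{as:model}
The fields $V_0,\dots,V_r$ are smooth, and the solution of \eqref{eq:signal} exists on $[0,T]$. The function $h$ is Borel and bounded on compact sets.
\end{assumption}

\begin{assumption}\label{as:filter}
The filter is well defined, in the following sense. The process $\pi_t$ is $\cZ_t$-adapted, probability-valued and weakly continuous, with $h\in L^1(\pi_t)$. For $f\in\Cc(G)$, the function $\K_j\cdot f$ belongs to $H^1(G;\pi_t)$ and the integrals in \eqref{eq:forward} exist. In particular, $\int_0^T|\pi_t(\K_j\cdot f)|^2\ud t<\infty$ almost surely.
\end{assumption}

The condition $\K_j\cdot f\in H^1(G;\pi_t)$ holds whenever the gain is $C^1$ in $x$. It is also needed in \cite[Appendix~B]{ZTM}, where $\K_j\cdot f$ is used as a test function in \eqref{eq:poisson}.

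\subsection{The Weighted Law and Exactness}

According to the filter, the drift of $Z$ is $\hat h$, while its actual drift is $h(X_t)$. The corresponding likelihood ratio is
\begin{equation}
\ell_t:=\exp\Big(\int_0^t\eta_s^\top\ud W_s-\frac12\int_0^t|\eta_s|^2\ud s\Big),\qquad\eta_t:=\pi_t(h)-h(X_t). \label{eq:ell}
\end{equation}
Fix $a\in\Cc(\R;\R^m)$ and summarize the observations by
\[
Y_t:=\int_0^ta(s)^\top\ud Z_s\quad(\mathrm{mod}\ 2\pi).
\]
The process $(t,X_t,Y_t)$ lives on $M:=\R\times G\times S^1$, and its generator is
\[
\cA:=\partial_t+\cL^*+a(t)^\top h(x)\,\partial_y+\tfrac12|a(t)|^2\partial_y^2 .
\]
The proof compares two deterministic measures on $M$:
\[
\nu_t(U):=\E\big[\ell_t\,\pi_t\big(U(t,\cdot,Y_t)\big)\big],\qquad
\nu_t^*(U):=\E\big[U(t,X_t,Y_t)\big].
\]
The first proposition says that $\nu_t$ satisfies the forward equation of $\cA$. It is proved in Appendix~\ref{app:linear}.

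\begin{proposition}\label{prop:linear}
Suppose Assumptions \ref{as:model}--\ref{as:filter} and equations \eqref{eq:forward}--\eqref{eq:control} hold. Then $\ell_t$ is well defined, $\nu_t(1)\le1$, and
\begin{equation}
\nu_t(U)=\nu_0(U)+\int_0^t\nu_s(\cA U)\ud s \label{eq:linear}
\end{equation}
for every $U\in\Cc(M)$ and $t\in[0,T]$.
\end{proposition}

The second proposition identifies $\nu_t$. It is proved in Appendix~\ref{app:equal}.

\begin{proposition}\label{prop:equal}
If, in addition, $\pi_0=\pi_0^*$, then $\nu_t=\nu_t^*$ for every $t\in[0,T]$.
\end{proposition}

Letting $a$ vary gives the exactness theorem, as shown in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as:model}--\ref{as:filter}, let $\pi_t$ solve \eqref{eq:forward} with the gain \eqref{eq:poisson}, the control \eqref{eq:control} and the initial condition $\pi_0=\pi_0^*$. Then, for every $t\in[0,T]$ and $f\in\Cc(G)$,
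\[
\pi_t(f)=\pi_t^*(f)\quad\text{almost surely.}
\]
\end{theorem}

\begin{remark}
The moment bounds called admissibility in \cite{ZTM} are not used, nor is the gradient form of the gain. Once \eqref{eq:KS} is reached, the gain plays no further role. The argument therefore identifies with the posterior every adapted, weakly continuous, probability-valued solution of the K-S equation that starts from the law of $X_0$. So the theorem also holds if $\pi^*$ is read as an arbitrary such solution. For a continuous version of $\pi^*$, one null set serves for all $t$ and $f$. Like \cite[Theorem~1]{ZTM}, the theorem does not assert existence of the filter or convergence of finite particle systems.
\end{remark}

\begin{remark}
Agreement of the two evolution equations does not by itself give exactness, and some regularity of the signal is necessary. Take $G\cong\R$, $r=0$, $h=0$, $\K_j=\uu=0$ and $V_0(x)=2\sqrt{|x|}$. The signal $X_t=0$ and the particle $\bar X_t=t^2$ satisfy all the equations, but $\pi_t^*=\delta_0$ and $\pi_t=\delta_{t^2}$. Even for smooth coefficients, the exact solution of the backward equation need not be differentiable \cite{HHJ}. This is one reason for working with a subsolution.
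\end{remark}

\begin{remark}\label{rem:particle}
Suppose $(\bar X_0,\bar B)$ is independent of $(X,W)$, the particle is adapted to $\cZ_t\vee\sigma(\bar X_0,\bar B_s:s\le t)$, and $\E\int_0^T(|\cL f|+\sum_j|\K_j\cdot f|^2)(\bar X_t)\ud t<\infty$. Integrate \eqref{eq:particle} in time, and average over $(\bar X_0,\bar B)$ with $(X,W)$ fixed. The $\bar B$ integral has a bounded integrand and averages to zero. The ordinary and stochastic Fubini theorems turn the remaining terms into \eqref{eq:forward}.
\end{remark}

\appendices

\section{Proof of Proposition \ref{prop:linear}}
\label{app:linear}

Let $\cF_t$ be the augmented filtration generated by the \emph{whole} path of $X$ and by $(W_s)_{s\le t}$. It contains $\cZ_t$, and by independence $W$ is an $\cF_t$-Wiener process. Put
\[
\ud I_t:=\ud Z_t-\hat h\ud t=\ud W_t-\eta_t\ud t .
\]

\emph{1) The weight.} Choose $f_n\in\Cc(G)$ with $0\le f_n\uparrow1$. By Dini's theorem, almost every path admits an $n$ such that $\pi_t(f_n)\ge\frac12$ on $[0,T]$. By \eqref{eq:poisson},
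\[
\hat h_j\,\pi_t(f_n)=\pi_t(h_jf_n)-\pi_t(\K_j\cdot f_n),
\]
and the right side is square integrable in $t$. Hence $\hat h$ and $\eta$ are square integrable on almost every path. Thus $\ell$ is a positive local martingale, and $\nu_t(1)=\E\ell_t\le1$.

\emph{2) The product rule.} Equations \eqref{eq:control} and \eqref{eq:poisson}, the latter with $\psi=\K_j\cdot f$, give
\begin{equation}
\pi_t(\cL f-\cL^*f)=\frac12\sum_j\pi_t\Big(\big[(h_j-\hat h_j)-(h_j+\hat h_j)\big]\K_j\cdot f\Big)=-\sum_j\hat h_j\,\pi_t(\K_j\cdot f). \label{eq:cancel}
\end{equation}
Using \eqref{eq:poisson} again with $\psi=f$, equation \eqref{eq:forward} takes the K-S form
\begin{equation}
\ud\pi_t(f)=\pi_t(\cL^*f)\ud t+\pi_t\big((h-\hat h)f\big)^\top\ud I_t. \label{eq:KS}
\end{equation}

It is enough to prove \eqref{eq:linear} for $U=f(x)g(t,y)$, where $0\le f\in\Cc(G)$ and $g$ is smooth and strictly positive on $[0,T]\times S^1$. Indeed, factors of arbitrary sign are differences of such factors. The approximation by sums of products in Sec.~\ref{sec:prelim} then gives the general case, because $\nu_s(1)\le1$ and $\cA$ has locally bounded coefficients.

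For such a $U$, with $g$ and its derivatives evaluated at $(t,Y_t)$,
\[
\ud g=\big(\partial_tg+a^\top\hat h\,\partial_yg+\tfrac12|a|^2\partial_y^2g\big)\ud t+\partial_yg\;a^\top\ud I_t .
\]
Its covariation with \eqref{eq:KS} is $\partial_yg\;a^\top\pi_t((h-\hat h)f)\ud t$. In the drift of the product, the terms containing $\hat h$ therefore cancel:
\[
\ud\big(\pi_t(f)g\big)=b_t\ud t+\Big[g\,\pi_t\big((h-\hat h)f\big)+\pi_t(f)\,\partial_yg\;a\Big]^\top\ud I_t .
\]
Here $b_t:=\pi_t(\cA U(t,\cdot,Y_t))$ is bounded by a constant. Now multiply by $\ell_t$. Since $\ud\ell_t=\ell_t\eta_t^\top\ud W_t$, the new covariation cancels the term $-\eta_t\ud t$ in $\ud I_t$. So $N_t:=\ell_t\,\pi_t(f)\,g$ satisfies
\begin{equation}
\ud N_t=\ell_tb_t\ud t+N_t\,\theta_t^\top\ud W_t,\qquad
\theta_t:=\frac{\pi_t(hf)}{\pi_t(f)}-h(X_t)+\frac{\partial_yg}{g}\,a, \label{eq:N}
\end{equation}
where $0/0:=0$. (If $\pi_t(f)=0$, then $\pi_t(hf)=0$ because $f\ge0$.)

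\emph{3) The expectation.} The process $|\theta_t|$ is bounded by a constant plus $\sup_{s\le T}|h(X_s)|$, which is finite and $\cF_0$-measurable. Let $\cE$ be the stochastic exponential of $\int\theta^\top\ud W$. Restricting to the $\cF_0$-events on which this bound is at most $n$, for $n=1,2,\dots$, shows that $\E[\cE_t/\cE_s\mid\cF_s]=1$ for $s\le t$. The solution of the scalar linear equation \eqref{eq:N} is
\[
N_t=\cE_tN_0+\int_0^t\frac{\cE_t}{\cE_s}\,\ell_sb_s\ud s .
\]
Since $\E|\ell_sb_s|$ is bounded, Fubini's theorem gives $\E N_t=\E N_0+\int_0^t\E[\ell_sb_s]\ud s$. This is \eqref{eq:linear}. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:equal}}
\label{app:equal}

Set $\nu:=\int_0^T\nu_t\ud t$ and $\nu^*:=\int_0^T\nu_t^*\ud t$. It suffices to show that
\begin{equation}
\nu^*(k)\le\nu(k) \label{eq:dom}
\end{equation}
for every nonnegative $k\in\Cc(M)$ supported in $\{t<T\}$. Indeed, both measures are carried by $\{t<T\}$, so \eqref{eq:dom} gives $\nu^*\le\nu$. As $\nu(1)\le T=\nu^*(1)$, the two are equal. Hence, for $U\in\Cc(M)$, the functions $t\mapsto\nu_t(U)$ and $t\mapsto\nu_t^*(U)$ agree almost everywhere. Both are continuous, the first by \eqref{eq:linear}, so they agree on $[0,T]$.

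Fix such a $k$, a time $T'\in(0,T)$ beyond which $k$ vanishes, and a compact set $C\subset G$. Choose $\chi\in\Cc(M)$ that is independent of $y$, is supported in $\{t<T\}$, and equals $1$ near $\operatorname{supp}k$ and near $[0,T']\times C\times S^1$. In the first two steps, $h$ is taken to be smooth.

\emph{1) The test function.} Write $\cA=A_0+\frac12\sum_{n\ge1}A_n^2$, where $A_0=\partial_t+V_0+a^\top h\,\partial_y$ and the other fields are the $V_\alpha$ and the $a_j\partial_y$. The process $(t,X_t,Y_t)$ solves \eqref{eq:sde} with these fields and $w=(B,W)$. The operator
\[
\chi^2\cA=\Big(\chi^2A_0-\frac12\sum_{n\ge1}\chi\,(A_n\chi)A_n\Big)+\frac12\sum_{n\ge1}(\chi A_n)^2
\]
has the same form, with compactly supported fields. Let $P_s$ be its semigroup, and define the smooth nonnegative function
\begin{equation}
U:=\int_0^TP_sk\ud s. \label{eq:U}
\end{equation}
At a point where $\chi=0$, all the cut-off fields vanish and so does $k$. The diffusion started there stays there, so $U=0$ at that point. It is therefore a minimum of $U$, and $\cA U\ge0$ there. At a point where $\chi\ne0$, equation \eqref{eq:backward} gives
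\[
\chi^2\cA U=P_Tk-k\ge-k=-\chi^2k .
\]
Thus $U\in\Cc(M)$, $U$ vanishes at $t=T$, and
\begin{equation}
\cA U\ge-k\quad\text{on all of }M. \label{eq:sub}
\end{equation}

\emph{2) The comparison.} Since $\pi_0=\pi_0^*$, the measure $\nu_0$ is the law of $(0,X_0,0)$. Start the cut-off diffusion $\xi$ at this random point and drive it by $(B,W)$. On the event $\Omega_C$ that $X$ stays in $C$ throughout $[0,T]$, it coincides with $(t,X_t,Y_t)$ up to time $T'$. Using $k\ge0$, then \eqref{eq:linear} at $t=T$, and then \eqref{eq:sub},
\begin{equation}
\E\Big[1_{\Omega_C}\int_0^Tk(t,X_t,Y_t)\ud t\Big]\le\E\int_0^Tk(\xi_s)\ud s=\nu_0(U)=-\nu(\cA U)\le\nu(k). \label{eq:chain}
\end{equation}
Let $C$ exhaust $G$. Because $X$ does not explode, the left side increases to $\nu^*(k)$. This proves \eqref{eq:dom}.

\emph{3) Borel $h$.} Keep $k$, $C$ and $\chi$ fixed, and let $D\supset C$ be the projection of $\operatorname{supp}\chi$ on $G$. Construct $U$ with a smooth $\tilde h$ in place of $h$. This replaces $\cA$ and $Y_t$ by
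\[
\tilde\cA=\cA+a^\top(\tilde h-h)\,\partial_y,\qquad
\tilde Y_t=Y_t+\int_0^ta^\top(\tilde h-h)(X_s)\ud s .
\]
The first inequality of \eqref{eq:chain} now holds with $\tilde Y$, and \eqref{eq:sub} holds with $\tilde\cA$. The identity $\nu_0(U)=-\nu(\cA U)$ is unchanged.

The cut-off fields do not depend on $y$, so $P_s$ commutes with rotations of $S^1$. Hence $|\partial_yU|\le T\|\partial_yk\|_\infty1_D$ for every choice of $\tilde h$. With $c:=T\|a\|_\infty\|\partial_yk\|_\infty$, it follows that
\begin{align*}
-\nu(\cA U)&\le\nu(k)+c\,\nu\big(1_D|\tilde h-h|\big),\\
\E\Big[1_{\Omega_C}\int_0^T\big|k(t,X_t,\tilde Y_t)-k(t,X_t,Y_t)\big|\ud t\Big]&\le c\,\nu^*\big(1_D|\tilde h-h|\big).
\end{align*}
Smooth functions are dense in $L^1$ of a finite Borel measure on $G$, so $(\nu+\nu^*)(1_D|\tilde h-h|)$ can be made arbitrarily small. The inequality between the two ends of \eqref{eq:chain} therefore still holds, and \eqref{eq:dom} follows as before. \hfill$\blacksquare$

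\section{Proof of Theorem \ref{thm:exact}}
\label{app:thm}

Fix $t$ and $f$. The random variable $\Delta:=\ell_t\pi_t(f)-f(X_t)$ is integrable and does not depend on $a$. Proposition~\ref{prop:equal}, applied to $f(x)e^{\mathrm iy}$, gives
\[
\E\Big[\Delta\,\exp\Big(\mathrm i\int_0^ta^\top\ud Z\Big)\Big]=0
\]
for every $a\in\Cc(\R;\R^m)$. Convergence of $a$ in $L^2[0,t]$ implies convergence of the integral in probability, so the identity extends to step functions. For any $t_1,\dots,t_n\le t$, the finite signed measure
\[
\Gamma\mapsto\E\big[\Delta\,1_\Gamma(Z_{t_1},\dots,Z_{t_n})\big]
\]
thus has zero Fourier transform and vanishes. By the monotone class theorem, $\E[\Delta\mid\cZ_t]=0$. Since $\pi_t(f)$ is $\cZ_t$-measurable, this reads
\[
\E[\ell_t\mid\cZ_t]\;\pi_t(f)=\pi_t^*(f).
\]
Taking $f=f_n\uparrow1$ shows that $\E[\ell_t\mid\cZ_t]=1$. Hence $\pi_t(f)=\pi_t^*(f)$. \hfill$\blacksquare$

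\begin{thebibliography}{99}

\bibitem{ZTM} C.~Zhang, A.~Taghvaei, and P.~G. Mehta. Feedback particle filter on matrix Lie groups. arXiv:1701.02416, 2017.

\bibitem{YMM} T.~Yang, P.~G. Mehta, and S.~P. Meyn. Feedback particle filter. \emph{IEEE Trans. Automat. Control}, 58(10):2465--2480, 2013.

\bibitem{YLMM} T.~Yang, R.~S. Laugesen, P.~G. Mehta, and S.~P. Meyn. Multivariable feedback particle filter. \emph{Automatica}, 71:10--23, 2016.

\bibitem{TWMR} A.~Taghvaei, J.~de~Wiljes, P.~G. Mehta, and S.~Reich. Kalman filter and its modern extensions for the continuous-time nonlinear filtering problem. arXiv:1702.07241, 2017.

\bibitem{SKP} S.~C. Surace, A.~Kutschireiter, and J.-P. Pfister. Asymptotically exact unweighted particle filter for manifold-valued hidden states and point process observations. arXiv:1907.10143, 2019.

\bibitem{PRS} S.~Pathiraja, S.~Reich, and W.~Stannat. McKean--Vlasov SDEs in nonlinear filtering. arXiv:2007.12658, 2020.

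\bibitem{Szp} J.~Szpirglas. Sur l'\'equivalence d'\'equations diff\'erentielles stochastiques \`a valeurs mesures intervenant dans le filtrage markovien non lin\'eaire. \emph{Ann. Inst. H. Poincar\'e B}, 14:33--59, 1978.

\bibitem{Ben} A.~Bensoussan. \emph{Stochastic Control of Partially Observable Systems}. Cambridge University Press, 1992.

\bibitem{BC} A.~Bain and D.~Crisan. \emph{Fundamentals of Stochastic Filtering}. Springer, 2009.

\bibitem{CC} F.~Campillo and M.~Corso. A guided tour of the equations of nonlinear filtering for diffusion processes. arXiv:2606.09272, 2026.

\bibitem{CP} D.~Crisan and E.~Pardoux. Uniqueness of the solution of the filtering equations in spaces of measures. arXiv:2411.11125, 2024.

\bibitem{XXY} J.~Xiong, W.~Xu, and Y.~Yang. Uniqueness and stability of nonlinear filtering equations with unbounded random coefficients. arXiv:2609.28985, 2026.

\bibitem{KO} T.~G. Kurtz and D.~L. Ocone. Unique characterization of conditional distributions in nonlinear filtering. \emph{Ann. Probab.}, 16(1):80--107, 1988.

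\bibitem{BKK} A.~G. Bhatt, G.~Kallianpur, and R.~L. Karandikar. Uniqueness and robustness of solution of measure-valued equations of nonlinear filtering. \emph{Ann. Probab.}, 23(4):1895--1938, 1995.

\bibitem{Kur} T.~G. Kurtz. Equivalence of stochastic equations and martingale problems. In \emph{Stochastic Analysis 2010}, pages 113--130. Springer, 2011.

\bibitem{Fel} W.~Feller. On the integro-differential equations of purely discontinuous Markoff processes. \emph{Trans. Amer. Math. Soc.}, 48:488--515, 1940.

\bibitem{MRS} O.~A. Manita, M.~S. Romanov, and S.~V. Shaposhnikov. On uniqueness of solutions to nonlinear Fokker--Planck--Kolmogorov equations. arXiv:1407.8047, 2014.

\bibitem{Tre} F.~Tr\`eves. \emph{Topological Vector Spaces, Distributions and Kernels}. Academic Press, 1967.

\bibitem{IW} N.~Ikeda and S.~Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}. North-Holland, 2nd edition, 1989.

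\bibitem{HHJ} M.~Hairer, M.~Hutzenthaler, and A.~Jentzen. Loss of regularity for Kolmogorov equations. \emph{Ann. Probab.}, 43(2):468--527, 2015.

\end{thebibliography}
\end{document}
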